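# The Updatability Problem for Views over Indefinite Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which views over indefinite databases, that is, databases with a single null value, can *always* be updated without arbitrary commitments. We call a view *updatable* if, over every consistent database, every fulfillable request to insert or delete null-free view tuples has a constrained repair in the sense of Caroprese, Trubitsyna, Truszczyński and Zumpano. We prove that updatability is undecidable for views given by one conjunctive rule with self-joins and constants. No integrity constraints are needed, and the result also holds if only insertions are requested. For insertions of at most $k$ tuples, with $k$ fixed or given in unary, the problem is coNEXPTIME-complete, both for conjunctive views and for their unions. For conjunctive views without self-joins, a syntactic condition decides whether all insertions can be served.

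## 1 Introduction

A view is defined once and then used over database states that its designer never sees. Before opening a view to updates, the designer would like to know whether the system will be able to serve every sensible request.

The answer depends on which translations of a request are acceptable. Caroprese et al. [3] proposed to prefer those that commit to nothing arbitrary. They work with *indefinite* databases which, as in SQL, have one null value $\bot$. They call a repair *constrained* if it introduces no new constants, and if the request is lost whenever one of its constants is exchanged for another value in some or all of its occurrences.

**Example 1.** Let us consider three views:

$$
\begin{aligned}
P_1&:\quad t(X)\leftarrow q(X,Y)\\
P_2&:\quad t(X)\leftarrow q(X,Y),\ r(Y)\\
P_3&:\quad t(X)\leftarrow s(X,Y,Z),\ s(Y,X,Z).
\end{aligned}
$$

Suppose that $t(a)$ does not hold in a complete database and the user requests it. For $P_1$, inserting $q(a,\bot)$ is always a constrained repair.

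For $P_2$, the outcome depends on the database. Over $\{q(a,b)\}$, inserting $r(b)$ is a constrained repair. Over the empty database there is none. The inserted facts must agree on $Y$, two nulls need not agree, and one constant is as good as another.

The view $P_3$ also joins on hidden variables. Yet inserting $s(a,a,\bot)$ is always a constrained repair. The unknown value is guaranteed to join only with itself, so this one fact must match both body atoms. That forces both occurrences of $a$. □

Earlier work on constrained repairs [3], and on their abductive counterparts [4], fixes the view and asks whether a repair exists for a given database and request. We ask about the view itself: *can one recognize the views for which a constrained repair always exists?*

One might expect a positive answer for conjunctive views. They have no recursion and no negation, and each view tuple depends on boundedly many stored facts. However, a fact inserted for one requested tuple may release a constant in a fact inserted for another. We show that chains of such interactions can simulate arbitrary computations.

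Our contributions are as follows. All of them concern requests made of null-free view tuples, in the absence of integrity constraints. After recalling the framework (Section 2), we define updatable and insertable views, characterize the insertable conjunctive views without self-joins, and show that the null value lets one conjunctive rule simulate a union of rules (Section 3). We then prove that serving all insertions of bounded size is a coNEXPTIME-complete property, and that without the bound both insertability and updatability are undecidable for a single conjunctive rule (Section 4). All proofs are collected in the appendix.

## 2 Indefinite Databases and Repairs

We recall the framework of [3], specialized to the case with no integrity constraints and no built-in predicates.

The domain consists of infinitely many *constants* and the null $\bot$, which we do not call a constant. Predicates are *base* or *derived*, and base predicates have positive arity. A fact is *definite* if it does not contain $\bot$. A fact $f$ is *below* $g$, and $g$ is *above* $f$, if $f$ results from $g$ by replacing zero or more arguments with $\bot$.

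**Definition 1.** A *database* is a pair $\mathcal I=\langle D,E\rangle$ of finite sets of base facts. The members of $E$ are *exceptions*. A set $W$ of definite facts is a *possible world* of $\mathcal I$ if

1. every fact of $D$ is below a fact of $W$, and
2. every fact of $W$ either belongs to $D$, or is above a fact of $D$ and above no exception.

A database is *consistent* if it has a possible world. □

A *union program* is a finite set of Horn rules with derived atoms in their heads and base atoms in their bodies. Rules may contain constants but not $\bot$. A *union view* is a union program that is safe: every head variable occurs in the body. Every safe acyclic Horn program unfolds to a union view. A *conjunctive view* is a union view with one rule. We use unsafe programs only as an intermediate device, and their variables range over all constants.

A definite derived fact is *true* in a database if the view derives it from every possible world. It is *false* if the view derives it from none.

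A *request* is a pair $(S_t,S_f)$ of disjoint finite sets of definite derived facts. (In [3], requests may also contain base facts and nulls.) If $S_f=\emptyset$, we speak of the *insertion request* $S_t$.

An *update* is a finite set of insertions into and deletions from $D$ and $E$, no two of which contradict each other. We write $\mathcal I\circ U$ for the result of applying $U$ to $\mathcal I$. An update $U$ is a *weak repair* if $\mathcal I\circ U$ is consistent, makes all of $S_t$ true and makes all of $S_f$ false.

**Definition 2.** A *variant* of a set of facts or update actions is obtained by replacing a nonempty set of occurrences of one constant $a$ with one value $b\neq a$, possibly $\bot$. A weak repair is *constrained* if its constants and predicates occur in the database, the view or the request, and none of its variants is a weak repair. □

A *constrained repair* is a constrained weak repair that is minimal among those in the change order of [3]. This is how the notion is used in the proof of Theorem 4 there. Such a repair exists exactly when a constrained weak repair does [3, Proposition 2]. We study existence only, so we do not need the order.

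## 3 Updatable Views

**Definition 3.** A view is *updatable* if, over every consistent database, every request that has a weak repair has a constrained repair. It is *insertable* if this holds for insertion requests, and *$k$-insertable* if it holds for insertion requests with at most $k$ facts. □

An insertion request has a weak repair exactly when each of its facts is an instance of a rule head. We call such requests *admissible*.

We first remove possible worlds, exceptions and deletions from the insertion problem. For a finite set $D$ of base facts, let $\widehat D$ result from replacing each occurrence of $\bot$ with its own new constant, which we call a *placeholder*. A *derivation* of $s$ from $D$ is a ground instance of a rule with head $s$ and body contained in $\widehat D$. We write $D\vdash s$ if there is one, and $D\vdash S$ if $D\vdash s$ for all $s\in S$.

**Definition 4.** Fix a union program. Let $W$ and $S$ be finite sets of definite base facts and definite derived facts, respectively. A finite set $F$ of base facts is a *solution* for $(W,S)$ if $W\cup F\vdash S$. A solution is *rigid* if none of its variants is a solution. It is *local* if its constants and predicates occur in the program or in $S$. □

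A constrained repair may borrow constants from the database, as $r(b)$ does in Example 1. A local solution may not. The next result shows that an insertable view never depends on such borrowing.

**Proposition 1.** *Let $P$ be a union view.*

1. *$P$ is $k$-insertable if and only if every pair $(W,S)$ with $S$ admissible and $|S|\le k$ has a local rigid solution.*
2. *If $(W,S)$ has no rigid solution, then $S$ has no constrained repair over $\langle W,\emptyset\rangle$.* □

Without self-joins, the views $P_1$ and $P_2$ illustrate the only two possibilities.

**Proposition 2.** *A conjunctive view with no repeated predicate in its body is insertable if and only if every variable that is not in its head occurs exactly once.* □

**Example 2.** The view $P_3$ violates this condition and is insertable. Given $(W,S)$, let $F$ consist of the facts $s(a,a,\bot)$ for which $t(a)\in S$ and $W\nvdash t(a)$. Every fact in a variant of $F$ ends in $\bot$, so a derivation that uses it must match both body atoms to it. A variant that is a solution would therefore have to contain $F$, which is impossible. □

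The effect seen in Example 2 is strong enough to simulate disjunction.

**Proposition 3.** *Let $Q$ be a nonempty union program whose rules all have the head $t(\bar X)$, where $\bar X$ is a list of distinct variables. One can construct in polynomial time a conjunctive view $P$ with the same head such that the following hold, where $S$ ranges over finite sets of definite $t$-facts.*

1. *If under $Q$ every pair $(V,S)$ with $|S|\le k$ has a local rigid solution, then $P$ is $k$-insertable. If this holds for every $k$, then $P$ is updatable.*
2. *If under $Q$ a pair $(V,S)$ has no rigid solution, then under $P$ the request $S$ has no constrained repair over some consistent database. That database is empty if $V$ is.* □

## 4 Complexity

The input to our problems is the view, together with its schema. We start with insertions of bounded size.

**Theorem 1.** *The problem of deciding whether a union view is $k$-insertable, where $k\geq1$ is fixed or given in unary, is coNEXPTIME-complete. It is hard already for conjunctive views whose head has no arguments.* □

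A view that serves all small requests may still fail on a larger one.

**Example 3.** Let us consider the rules

$$t_i(X)\leftarrow p_i(X,X,X),\qquad t_i(X)\leftarrow p_{i+1}(X,Z,Z),$$

where $i$ ranges over the integers modulo 3. Inserting $p_i(a,a,a)$ derives both $t_i(a)$ and $t_{i-1}(a)$. The last two occurrences of $a$ in this fact are forced only if $t_i(a)$ is requested and has no other derivation.

Over the empty database, the request $\{t_0(a),t_1(a)\}$ has the rigid solution $\{p_1(a,a,a)\}$. The request $\{t_0(a),t_1(a),t_2(a)\}$ has none. It needs at least two of the facts $p_i(a,a,a)$, and of any two, one releases the last two arguments of the other. □

A *kernel* of a digraph is a set $K$ of vertices such that no arc joins two members of $K$ and every other vertex has an arc into $K$. Rigid solutions in Example 3 are kernels, and the last request fails because a directed triangle has no kernel. For our main result, we construct a view in which an odd cycle causes a failure only if it describes a halting computation.

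**Theorem 2.** *From a two-counter machine $M$ one can compute a conjunctive view $P_M$ with the following properties.*

1. *If $M$ does not halt, then $P_M$ is updatable.*
2. *If $M$ halts, then over the empty database some insertion request has a weak repair but no constrained repair.*

*Thus, updatability and insertability of conjunctive views are undecidable. Insertability is $\Pi^0_1$-complete, both for conjunctive views and for union views.* □

Together, the two theorems show that the size of the request is the source of the undecidability of insertability.

**Corollary 1.** *There is no computable function $f$ such that every conjunctive view $P$ that is $f(P)$-insertable is insertable.* □

## 5 Discussion and conclusion

We studied the existence of constrained repairs as a property of a view. For conjunctive views and insertion requests we found three regimes. Without self-joins the property is syntactic. With self-joins and bounded requests it is coNEXPTIME-complete. With self-joins and unbounded requests it is undecidable. By Theorem 2, the updatable conjunctive views cannot even be enumerated, so every sound, effectively checkable criterion for updatability misses some of them.

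The closest earlier work is that of Caroprese et al. They placed the existence of constrained repairs in $\Sigma^P_3$ for fixed acyclic Horn views [3], and later studied constrained explanations for fixed stratified programs [4]. Comer and Tannen [5] analyze the existence and size of repairs that insert one answer, including the case where the query is part of the input. In all these problems, the database and the request are given.

Updatability of view definitions has been considered under other criteria. Dayal and Bernstein [6] gave conditions on views that guarantee correct translations. Buff [2] pointed out that updatability cannot be decided for unrestricted relational views. Franconi and Guagliardo [9] identify updatability with invertibility, and show it to be decidable for conjunctive views under stratified embedded dependencies. Under the criterion of [3], in contrast, undecidability needs only one conjunctive rule and no dependencies.

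Several ideas in our proofs come from elsewhere. Papadimitriou and Yannakakis [13] proved that it is undecidable whether a Datalog program with negation has a fixpoint over every database, and related that question to odd cycles. Kernels are a familiar tool in the semantics of logic programs [7]. It is also classical that recursion combined with functional dependencies leads to undecidability [1]. In our construction, the request plays the role of recursion, while constrainedness supplies the negation and the dependencies. Finally, encoding a union by a selector table and dummy facts is a known device (cf. [11]). We add the use of null identifiers, which keeps the inserted constants forced whatever the database contains.

Some questions remain open. Our lower bounds use two constants and schemas that grow with the input, and we do not know whether either is necessary. We also do not know whether updatability is decidable for bounded requests that contain deletions. Finally, one can ask for which views the constrained repair is always unique.

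## Appendix

We use three elementary observations throughout.

- **(O1)** A variant of a finite set has fewer occurrences of the replaced constant than the set itself. Hence it cannot contain that set.
- **(O2)** If every fact of $D$ is below a fact of $D'$, then $D\vdash s$ implies $D'\vdash s$. Hence, to test rigidity, it suffices to consider replacements by constants $b\ne\bot$.
- **(O3)** A solution contained in a rigid solution is rigid. Hence rigid solutions may be assumed to be inclusion-minimal solutions.

To prove Proposition 1, we need three auxiliary results. They concern a fixed union view.

**Lemma 1.** *A database $\langle D,E\rangle$ is consistent if and only if every indefinite $f\in D$ is below a definite fact of $D$ or above no exception. In that case, a definite derived fact $s$ is true if and only if $D\vdash s$.*

*Proof.* Let $W$ be a possible world and $f\in D$. Then $f$ is below some $g\in W$. Either $g\in D$, or $g$ is above no exception, and then neither is $f$.

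Conversely, assume the condition. Let $W_0\subseteq\widehat D$ consist of the definite facts of $D$ and the instantiations of those facts that are below no definite fact of $D$. Placeholders do not occur in $E$, so an exception below the instantiation of $f$ is below $f$. Thus $W_0$ is a possible world.

If $s$ is true, it is derived from $W_0$, and so $D\vdash s$. For the other direction, $\widehat D$ maps into every possible world by a substitution for the placeholders. □

**Lemma 2.** *Let $\mathcal I=\langle D,E\rangle$ be consistent and let $F$ be a local rigid solution for $(\widehat D,S)$. Let $U$ insert $F$ into $D$ and delete every exception that is below an indefinite fact of $F$. Then $U$ is a constrained weak repair for $S$.*

*Proof.* By Lemma 1, $U$ is a weak repair. It introduces no new symbols. Suppose that a variant $U'$ is a weak repair, and let $F'$ be the set it inserts. By Lemma 1 and (O2), $\widehat D\cup F'\vdash S$. Since $F$ is rigid, no insertion has been changed.

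By (O1), some exception $e$ that contains a constant is deleted by $U$ but not by $U'$. It is below an indefinite $f\in F$, which also contains that constant. As $\mathcal I\circ U'$ is consistent, $f$ is below a definite fact of $D\cup F$. So $F\setminus\{f\}$ is a solution, and changing a constant in $f$ contradicts rigidity. □

**Lemma 3.** *Let $W$ be definite. If an insertion request $S$ has a constrained weak repair $U$ over $\langle W,\emptyset\rangle$, then $(W,S)$ has a rigid solution.*

*Proof.* We first show that only insertions into $D$ can contain constants. Suppose that another action contains a constant, and replace one occurrence with a new constant. The changed action deletes an absent fact, or adds an exception that is below no stored fact. Cancelling the original action can only remove an exception or restore a definite fact of $W$. By Lemma 1, the variant is a weak repair, a contradiction.

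Since base predicates have positive arity, $U$ deletes nothing from $W$. Moreover, whether a fact is above an exception of the updated database depends only on its predicate.

Let $G$ be the set that $U$ inserts into $D$. Obtain $F$ from $G$ by omitting every indefinite fact that is below a definite fact of $W\cup G$. Then $F$ is a solution.

Suppose that a variant $F'$, with $a$ replaced by $b\neq\bot$, is a solution too. For each omitted fact $f$, fix a definite $g\in W\cup F$ above it. If $g\notin W$, replace $a$ in $f$ at those positions where it occurs in $f$ and was replaced in $g$. This extends the replacement to a variant $U'$ of $U$.

Changed insertions contain $b$ and deletions contain no constants, so $U'$ is not contradictory. The omitted facts remain below definite facts, and the other indefinite facts remain above no exception. By Lemma 1, $U'$ is a weak repair, a contradiction. By (O2), $F$ is rigid. □

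**Proposition 1.** *Let $P$ be a union view. (1) $P$ is $k$-insertable if and only if every $(W,S)$ with $S$ admissible and $|S|\le k$ has a local rigid solution. (2) If $(W,S)$ has no rigid solution, then $S$ has no constrained repair over $\langle W,\emptyset\rangle$.*

*Proof.* Part (2) is Lemma 3, and the "if" direction of (1) follows from Lemma 2.

Let $P$ be $k$-insertable, and consider a pair $(W,S)$ as in (1). Let $A$ be the set of constants of $P$ and $S$. Pair each constant of $W$ outside $A$ with a new constant, and call the two *twins*. Let $W'$ consist of all facts obtained from facts of $W$ by replacing any occurrences, possibly none, with their twins. By Lemma 3 and (O3), $(W',S)$ has an inclusion-minimal rigid solution $F$. By minimality, its predicates occur in $P$.

Suppose that $F$ contains a constant $c\notin A$. Map $c$ to its twin, or to a new constant if $c$ does not occur in $W'$, and fix everything else. This map sends $W'$ into $W'$ and $F$ onto a variant of $F$. It preserves derivations of the facts in $S$, contrary to rigidity. Thus $F$ is local.

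Mapping each new twin to its original sends $W'$ onto $W$ and fixes $F$. So $F$ is a solution for $(W,S)$. It is rigid because $W\subseteq W'$. □

**Proposition 2.** *A conjunctive view with no repeated predicate in its body is insertable if and only if every variable that is not in its head occurs exactly once.*

*Proof.* ($\Rightarrow$) Suppose that a non-head variable $Y$ is repeated. Let $s$ be an instance of the head, let $F$ be a solution for $(\emptyset,\{s\})$, and fix a derivation. Distinct body atoms are matched to distinct facts, so the value of $Y$ occurs at least twice in $\widehat F$ and is not a placeholder. Replacing exactly the occurrences matched to $Y$ with a new constant gives a solution. So no solution is rigid, and Proposition 1 applies.

($\Leftarrow$) For an instance $s$ of the head, substitute its values into the body and replace the remaining variables with $\bot$. Call the resulting facts the *shadows* of $s$. Then $D\vdash s$ if and only if each shadow of $s$ is below a fact of $D$.

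Given $(W,S)$, consider the shadows of facts in $S$ that are below no fact of $W$. The maximal ones form a local solution $F$. Suppose that replacing some occurrences of $a$ yields a solution. Among the changed facts, choose $f$ with the most occurrences of $a$. It is below the image $g'$ of some $g\in F$. If $g$ is unchanged, this contradicts the maximality of $f$. Otherwise $g$ has more occurrences of $a$ than $g'$, and hence more than $f$, contrary to the choice of $f$. So $F$ is rigid, and Proposition 1 applies. □

The next lemma lets us pass from insertions to arbitrary requests.

**Lemma 4.** *Let $P$ be a conjunctive view $t(\bar X)\leftarrow g(\bar X,0),\beta$, where $\bar X$ lists distinct variables and $g$ does not occur in $\beta$. If $P$ is insertable, then it is updatable.*

*Proof.* Let $\mathcal I=\langle D,E\rangle$ be consistent and let $(S_t,S_f)$ be a request made of $t$-facts. Obtain $D_1$ from $D$ by removing the indefinite $g$-facts. By Lemma 1, $\mathcal I_1=\langle D_1,E\rangle$ is consistent.

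Let $F$ be an inclusion-minimal local rigid solution for $(\widehat{D_1},S_t)$, and let $U_1$ be the update from Lemma 2. By minimality, every $g$-fact of $F$ has the form $g(\bar a,0)$ with $t(\bar a)\in S_t$. We define three sets:

- $N$ consists of the facts $g(\bar a,0)$ such that $t(\bar a)\in S_f$ is not false in $\mathcal I_1\circ U_1$. Since $S_t\cap S_f=\emptyset$, we have $N\subseteq D\setminus F$.
- $G$ consists of the definite $g$-facts of $(D\cup F)\setminus N$.
- $N'$ consists of the indefinite $g$-facts of $D$ that are below no member of $G$.

Let $U$ extend $U_1$ by deleting $N\cup N'$ from $D$ and inserting the exception $g(\bot,\dots,\bot)$. The conditions in Definition 1 apply to each predicate separately. Therefore the possible worlds of $\mathcal I\circ U$ are those of $\mathcal I_1\circ U_1$ with $N$ removed. So $U$ is a weak repair, and it has no new symbols.

Suppose that a variant $U'$ is a weak repair. Indefinite $g$-facts take no part in derivations of requested facts, so the argument of Lemma 2 shows that the actions of $U_1$ are unchanged. The inserted exception contains no constant and is unchanged as well.

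The possible worlds thus have the same parts outside $g$ as before. To make $S_f$ false, $U'$ must delete all of $N$. A replacement cannot make an indefinite fact definite, so by (O1) the deletions of $N$ are unchanged. Consistency then requires $U'$ to delete all of $N'$, and by (O1) these deletions are unchanged too. Hence nothing has been replaced, a contradiction. □

**Proposition 3.** *For a nonempty union program $Q$ with a common head $t(\bar X)$ of distinct variables, one can construct in polynomial time a conjunctive view $P$ with the following properties. (1) If under $Q$ all pairs $(V,S)$ with $|S|\le k$ have local rigid solutions, then $P$ is $k$-insertable; if this holds for all $k$, then $P$ is updatable. (2) If under $Q$ a pair $(V,S)$ has no rigid solution, then under $P$ the request $S$ has no constrained repair over some consistent database, which is empty if $V$ is.*

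*Proof.* Let $\rho_1,\dots,\rho_m$ be the rules of $Q$, with their non-head variables renamed apart. For each base predicate $p$ we introduce $p^*$, with three more arguments: two *flags* and an *identifier*. For each body atom $\alpha=p(\bar Y)$ of $\rho_i$, we form the atoms

$$\alpha^1=p^*(\bar Y,1,A_\alpha,N_\alpha),\qquad \alpha^2=p^*(\bar Y,B_i,B_i,N_\alpha),$$

where $A_\alpha$, $N_\alpha$ and $B_i$ are new variables.

Let $\Gamma$ be the set of all these atoms, and let $\Gamma^0$ result from $\Gamma$ by replacing every variable outside $\bar X$ with $0$. Let $\bar e_1,\dots,\bar e_m$ be the unit vectors in $\{0,1\}^m$. The view $P$ is

$$t(\bar X)\leftarrow g(\bar X,0),\ \mathit{or}(B_1,\dots,B_m,L,L),\ \mathit{or}(\bar e_1,0,0),\dots,\mathit{or}(\bar e_m,0,0),\ \Gamma,\ \Gamma^0 .$$

Each fact of a request $S$ makes the atoms $g(\bar X,0)$, $\mathit{or}(\bar e_i,0,0)$ and $\Gamma^0$ ground. We call the set of all resulting facts the *frame* of $S$ and denote it by $\mathit{Fr}$. If $J\vdash_P S$, then $\mathit{Fr}\subseteq J$.

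A $p^*$-fact is *marked* if both of its flags are $1$. Frame facts are not marked. For a set $J$, let $J^\flat$ consist of the facts $p(\bar y)$ such that $J$ contains $p^*(\bar y,1,1,c)$ for some value $c$. For $s\in S$ we have two properties.

**(A)** If $\mathit{Fr}\subseteq J$ and $J^\flat\vdash_Q s$, then $J\vdash_P s$. Indeed, suppose that the derivation uses $\rho_i$. Set $B_i=1$, and for each atom $\alpha$ of $\rho_i$ match both $\alpha^1$ and $\alpha^2$ to the corresponding marked fact. Setting all remaining variables to $0$ sends the remaining atoms into the frame.

**(B)** If a $P$-derivation of $s$ from $J$ has $B_i=1$ for some $i$, then $J^\flat\vdash_Q s$. Indeed, the atoms $\alpha^2$ of $\rho_i$ are then matched to marked facts.

(1) Consider a pair $(W,S)$ for $P$ with $|S|\le k$. Let $S'$ consist of the facts of $S$ that have no $P$-derivation from $W\cup\mathit{Fr}$. Let $F$ be an inclusion-minimal local rigid solution for $(W^\flat,S')$ under $Q$. We put

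$$F^*=\{p^*(\bar y,1,1,\bot)\mid p(\bar y)\in F\},\qquad H=(\mathit{Fr}\setminus W)\cup F^*.$$

By (A), $H$ is a local solution for $(W,S)$.

Suppose that a variant $H'$ is a solution. It contains $\mathit{Fr}\setminus W$. These facts are definite, so they cannot come from $F^*$. By (O1), all replacements were made in $F^*$.

A derivation of $s\in S'$ from $W\cup H'$ must match some atom $\alpha^1$ or $\alpha^2$ to a fact coming from $F^*$. The identifier of that fact is a placeholder, so both $\alpha^1$ and $\alpha^2$ are matched to it. Comparing first flags gives $B_i=1$, where $\alpha$ belongs to $\rho_i$. By (B), $(H')^\flat$ is a solution for $(W^\flat,S')$.

If some replacement was made outside the flags, then $(H')^\flat$ is contained in a variant of $F$, contrary to rigidity. Otherwise $(H')^\flat$ is a proper subset of $F$, contrary to minimality. So $H$ is rigid. Part (1) follows by Proposition 1 and Lemma 4.

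(2) Let $W=\{p^*(\bar y,1,1,0)\mid p(\bar y)\in V\}$, and suppose that $H$ is a rigid solution for $(W,S)$ under $P$.

An $\mathit{or}$-fact outside the frame can be used only for the atom containing $L$. If it were so used, replacing its last two arguments with a new constant would preserve all derivations. Hence every derivation of a fact in $S$ assigns a unit vector to $B_1,\dots,B_m$. By (B), $H^\flat$ is a solution for $(V,S)$.

Every variant of $H^\flat$ equals $(H')^\flat$ for a variant $H'$ of $H$, obtained by making the same replacements in all corresponding marked facts. The frame is untouched. By (A), if $(H')^\flat$ were a solution, then $H'$ would be one. Thus $H^\flat$ is rigid, contrary to the assumption. Part (2) follows by Proposition 1. □

**Theorem 1.** *Deciding whether a union view is $k$-insertable, with $k\ge1$ fixed or in unary, is coNEXPTIME-complete. It is hard already for conjunctive views whose head has no arguments.*

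*Proof.* (Membership) Let rule bodies have at most $m$ atoms. Given $S$ with $|S|\leq k$, call a set of base facts *small* if it has at most $km$ members and uses only $\bot$ and symbols of the view and of $S$. There are exponentially many small sets. By (O3), a local rigid solution exists if and only if a small rigid one does.

Suppose that $(W,S)$ has none. For each small solution, choose a variant that is a solution, together with at most $km$ facts of $W$ that witness this. The chosen facts form a set $W_0\subseteq W$ of exponential size. Every small solution for $(W_0,S)$ is one for $(W,S)$, and so its chosen variant is a solution for $(W_0,S)$. Thus $(W_0,S)$ has no local rigid solution either.

To refute $k$-insertability, we guess an admissible $S$ and such a set $W_0$, and inspect all small sets and their variants. As replacement values it suffices to try the constants of $W_0$, $S$ and the view, and one further constant. All these tests take exponential time. Correctness follows from Proposition 1.

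(Hardness) We use the following NEXPTIME-complete problem [8, 10]. Given $n\ge1$ in unary, a finite set of tiles, horizontal and vertical compatibility relations, and a tile $j_0$, decide whether the $2^n\times2^n$ square has a compatible tiling with $j_0$ at the origin.

The *code* of a cell is obtained by writing its two coordinates in binary and replacing each bit $x$ with the pair $(x,1-x)$. Every code has $2n$ zeros and $2n$ ones.

We write $p[\bar Y]$ for $p(\bar Y,Z,Z)$, where $Z$ occurs in no other atom, and call this atom *open*. We call an atom $p(\bar Y,0,0)$ *closed*. Let $\bar C=(C_1,C'_1,\dots,C_{2n},C'_{2n})$, and let $\beta$ be the conjunction

$$\mathit{bit}(0,1,0,0),\ \mathit{bit}(1,0,0,0),\ \mathit{bit}[C_1,C'_1],\dots,\mathit{bit}[C_{2n},C'_{2n}].$$

The program $Q$ has the following rules.

- **(T1)** $t\leftarrow\beta,\ \mathit{pos}(\bar C,0,0)$.
- **(T2)** $t\leftarrow\beta,\ \mathit{pos}[\bar C],\ \mathit{tile}_j[\bar C]$, for every tile $j$.
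- **(T3)** $t\leftarrow\mathit{tile}_j[\bar o]$, where $\bar o$ is the code of the origin and $j\ne j_0$. Also, $t\leftarrow\mathit{tile}_j[\bar Y],\mathit{tile}_{j'}[\bar Y']$, where $(\bar Y,\bar Y')$ is an adjacency template and $j,j'$ are incompatible in its direction.
- **(T4)** $t\leftarrow d_0(0,0),\ \mathit{bit}[Y,Y']$, and $t\leftarrow d_{i+1}(0,0),\ d_i[\,]$ for $i$ modulo 3.

An adjacency template says, in the coding above, that one coordinate changes from $w01^\ell$ to $w10^\ell$ and the other stays the same. Shared variables stand for the common positions. There are $2n$ templates, so $Q$ has polynomial size.

*Suppose that a tiling exists.* Let $V$ contain $\mathit{tile}_j(\bar c,0,0)$ whenever the cell with code $\bar c$ has tile $j$. Assume that $F$ is a rigid solution for $(V,\{t\})$.

If a derivation matches an open atom to a fact outside $V$, then it also matches a closed atom to that fact. Otherwise, we could replace the last two arguments of the fact with a new constant. This excludes derivations by (T2) and (T4). It also shows that (T3) could use only facts of $V$, which is impossible because $V$ describes a tiling.

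So there is a derivation by (T1). Its open $\mathit{bit}$-atoms are matched to the same facts as its closed ones, and hence $\bar C$ is assigned the code of a cell. That cell has a tile, so there is a derivation by (T2), a contradiction. Thus $(V,\{t\})$ has no rigid solution.

*Suppose that no tiling exists.* We find a local rigid solution for every pair $(V,\{t\})$. If $V\vdash t$, the empty set is one. Otherwise there are two cases.

*Case 1: some fact of $V$ with predicate $\mathit{bit}$, $d_0$, $d_1$ or $d_2$ has equal last two arguments.* Call such a predicate *present*. Put $\nu(\mathit{bit})=d_0$ and $\nu(d_i)=d_{i+1}$. As $V\nvdash t$, we have $\nu(q)(0,0)\notin V$ for every present $q$.

There is a present $q$ with $\nu^2(q)(0,0)\notin V$. Indeed, if a present $q$ fails this condition, then $\nu^2(q)$ is present and satisfies it, since $\nu^4(q)=\nu(q)$.

For such a $q$, the set $\{\nu(q)(0,0)\}$ is a solution by (T4). After a replacement, its fact can match only an open atom. The rule containing that atom also needs $\nu^2(q)(0,0)$, which is absent. So the solution is rigid.

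*Case 2: there is no such fact.* No rule (T3) applies to $V$ and no tiling exists. Hence some cell code $\bar c$ satisfies none of the atoms $\mathit{tile}_j[\bar c]$ in $V$. Let $F_0=\{\mathit{bit}(0,1,0,0),\mathit{bit}(1,0,0,0)\}$. If $F_0$ is a solution, put $F=F_0$. Otherwise put $F=F_0\cup\{\mathit{pos}(\bar c,0,0)\}$, which is a solution by (T1).

Suppose that a variant of $F$ is a solution. Its derivation must use (T1) or (T2), so the variant contains $F_0$. By (O1), the $\mathit{bit}$-facts are unchanged. Hence $F\ne F_0$ and the $\mathit{pos}$-fact is changed. The derivation uses that fact, as $F_0$ is not a solution.

By $\beta$, the first $4n$ arguments of the changed fact form a code. All codes have the same numbers of zeros and ones, so this code is still $\bar c$. Then (T2) does not apply, and (T1) requires the unchanged fact. This contradiction shows that $F$ is rigid.

The empty request always has the empty solution. By Proposition 3, the conjunctive view obtained from $Q$ is therefore $k$-insertable if and only if there is no tiling. □

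### Undecidability

To prove Theorem 2, we first translate halting into a statement about odd cycles.

A two-counter machine has instructions $1,\dots,h$, of which $h$ is the halting one. Every other instruction is of one of two kinds:

- increment counter $j$ and go to $i'$;
- if counter $j$ is zero, go to $i'$, and otherwise decrement it and go to $i''$.

The machine starts at instruction 1 with both counters zero. Its halting problem is $\Sigma^0_1$-complete [12].

A *relation* is a finite set of $\ell$-tuples of constants. We regard it as a digraph with an arc $\bar x\to\bar y$ whenever $x_2=y_1$. A *pattern* is a set of one or two $\ell$-tuples of variables. It *occurs* in a relation if an injective assignment maps it into the relation. Given a set $\Phi$ of patterns, a relation is *legal* if no member of $\Phi$ occurs in it.

**Lemma 5.** *From $M$ one can compute $\ell$ and a finite set $\Phi$ of patterns such that:*

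1. *if $M$ does not halt, no legal relation has a closed directed walk of odd length;*
2. *if $M$ halts, some legal relation is a directed cycle of odd length whose tuples have distinct first components.*

*Proof.* Let $\ell=h+8$. We name the columns after the first two $o,c_1,c_2,u,v,\pi,s_1,\dots,s_h$. A tuple $x$ is *in state $i$* if $x.s_i=x.o$. It is *even* if $x.\pi=x.o$, and *odd* otherwise. We require the following of all tuples $x,y$, not necessarily distinct.

- **(L1)** $x$ is in exactly one state, and $x.u\ne x.o$.
- **(L2)** $x.o=y.o$, and $x.u=y.u$ implies $x.v=y.v$.
- **(L3)** Every arc $x\to y$ is a restart or a step.

In a *restart*, $x$ is in state $h$, $y$ is in state 1, and $y.c_1=y.c_2=y.o$. In a *step*, $x$ and $y$ have different parity and, according to the instruction named by the state of $x$:

- for the halting instruction, $y$ is in state $h$;
- for an increment, $x.v=x.c_j$, $y.c_j=x.u$ and $y$ is in state $i'$;
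- for a test, either $x.c_j=y.c_j=x.o$ and $y$ is in state $i'$, or $x.u=x.c_j$, $y.c_j=x.v$ and $y$ is in state $i''$.

In the last two items we also require $y.c_{3-j}=x.c_{3-j}$.

These conditions depend only on equalities among the components of at most two tuples. Let $\Phi$ consist, up to renaming, of the patterns that violate them when their variables are read as distinct constants. A relation is then legal exactly when it satisfies (L1)–(L3).

(1) In a nonempty legal relation, the pairs $(x.u,x.v)$ define a partial function $\mathit{pred}$, which is undefined at the common value $o$. Say that $c$ *represents* $n$ if $\mathit{pred}^n(c)=o$. A constant represents at most one number.

Steps change parity, so a closed walk of odd length contains a restart. Follow the walk from the target of the restart to the first tuple in state $h$. There is one, because the source of the restart is in that state. All arcs on the way are steps.

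By induction, the states of these tuples and the numbers represented by their counters follow the run of $M$. For an increment, $\mathit{pred}(y.c_j)=x.c_j$. For the first branch of a test, the counter represents zero. For the second, $x.c_j\ne o$ and $y.c_j=\mathit{pred}(x.c_j)$. Hence $M$ halts.

(2) List the configurations of the halting run, repeating the last one if necessary so that their number $n$ is odd. We use natural numbers as constants. For $0\le i<n$, the $i$-th tuple starts with $i$ and $(i+1)\bmod n$. It has $o=0$, $\pi=i\bmod2$, and the counter values of the $i$-th configuration. The column of the current state holds $0$, and the other state columns hold $1$.

The pair $(u,v)$ is $(c+1,c)$ if a counter with value $c$ is incremented, $(c,c-1)$ if it is decremented, and $(1,0)$ otherwise. These tuples satisfy (L1)–(L3) and form the required cycle. □

Next we define a union program $Q_0$. With $\bar X=(X_1,\dots,X_\ell)$, its first six rules are

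$$
\begin{array}{ll}
\text{(a)} & \text{(b)}\\
t_0(\bar X)\leftarrow p_0(\bar X,X_1,X_1)\qquad & t_0(\bar X)\leftarrow p_1(X_2,Z,Z)\\
t_1(X)\leftarrow p_1(X,X,X) & t_1(X)\leftarrow p_2(X,Z,Z)\\
t_2(X)\leftarrow p_2(X,X,X) & t_2(X_1)\leftarrow p_0(\bar X,Z,Z).
\end{array}
$$

Let $\tau=\{\bar T^1,\dots,\bar T^r\}\in\Phi$, where $r=|\tau|$. Let $\bar Y$ list its variables without repetition, and let

$$\gamma_\tau=p_\tau(\bar Y,Z_1,Z_1,\dots,Z_r,Z_r).$$

For each such $\tau$ we add the following rules:

- **(c)** for each $j\le r$, the rule $t_0(\bar T^j)\leftarrow\gamma_\tau$ with $Z_j$ replaced by $Y_1$;
- **(d)** for each $j\le r$ and every two distinct variables of $\bar Y$, the rule $t_0(\bar T^j)\leftarrow\gamma_\tau$ with these two variables identified;
- **(e)** $t_1(X)\leftarrow\gamma_\tau$, where $X$ is a new variable.

We call the last two positions of $p_0,p_1,p_2$, and the two positions of each $Z_j$ in $p_\tau$, a *lock*. A fact $p_0(\bar x,\dots)$ *carries* the tuple $\bar x$. A fact $p_\tau(\bar y,\dots)$ carries the $r$ tuples obtained from $\tau$ by assigning $\bar y$ to $\bar Y$.

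The *token* of a definite derived fact is the body of the instance of rule (a) with that head. Let $\mathcal G$ be the digraph on definite derived facts with the arcs

$$t_0(\bar x)\to t_1(x_2),\qquad t_1(c)\to t_2(c),\qquad t_2(x_1)\to t_0(\bar x).$$

The token of $s'$ derives $s$ by a rule (b) exactly when $s\to s'$.

**Lemma 6.** *Under $Q_0$ the following hold.*

1. *If $M$ does not halt, then $(\emptyset,S)$ has a local rigid solution for every finite set $S$ of definite $t_0$-, $t_1$- and $t_2$-facts.*
2. *If $M$ halts, let $R$ be the cycle from Lemma 5 and let $S=\{t_0(\bar x),t_1(x_1),t_2(x_1)\mid\bar x\in R\}$. Then $(\emptyset,S)$ has no rigid solution.*

*Proof.* (1) Let $R=\{\bar x\mid t_0(\bar x)\in S\}$. We define sets $F_0$ and $S'\subseteq S$ such that $F_0\vdash S\setminus S'$ and $\mathcal G$ has no odd directed cycle within $S'$.

If $R$ is legal, put $F_0=\emptyset$ and $S'=S$. A directed cycle within $S$ has length $3n$ and yields a closed walk of length $n$ in $R$. By Lemma 5, $n$ is even.

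Otherwise, some $\tau\in\Phi$ occurs in $R$ by an injective assignment $\bar y$. Put $F_0=\{p_\tau(\bar y,y_1,\dots,y_1)\}$. Obtain $S'$ from $S$ by removing the $t_0$-facts of the $r$ tuples that this fact carries, and all $t_1$-facts. Rules (c) and (e) derive the removed facts. There is no cycle within $S'$, as every cycle passes through a $t_1$-fact.

Richardson's theorem [14] states that a finite digraph without directed cycles of odd length has a kernel. Let $K$ be a kernel of the subgraph induced by $S'$. Let $F$ consist of $F_0$ and the tokens of the members of $K$. Then $F$ is a local solution.

Suppose that $F'$ is a solution obtained from $F$ by replacing some occurrences of a constant $a$ with a constant $b\neq a$. We show in three steps that no occurrence was replaced.

*The $p_1$-facts are unchanged.* A changed one must be $p_1(a,a,a)$. Then $t_1(a)\in K$, and so $F_0=\emptyset$. Since $p_1(a,a,a)\notin F'$, the fact $t_1(a)$ is derived from some $p_2(a,c,c)\in F'$. That fact can come only from the token $p_2(a,a,a)$. So $t_2(a)\in K$, although $t_1(a)\to t_2(a)$. This is a contradiction.

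*The $p_0$-facts and $F_0$ are unchanged.* Let $C$ be the set of tuples carried by these facts. Each member of $C$ is carried exactly once.

For $\bar x\in C$, the requested fact $t_0(\bar x)$ has no derivation from $F'$ by rule (b). If $F_0=\emptyset$, this is because $K$ is a kernel and the $p_1$-facts are unchanged. Otherwise, there are no $p_1$-facts at all. So $t_0(\bar x)$ is derived by (a), (c) or (d), from a fact that carries $\bar x$.

Thus, after the replacement, the $|C|$ carried tuples still include all of $C$. Counting occurrences of $a$ shows that none of them has changed. In particular, if $F_0\neq\emptyset$, then $\bar y$ is unchanged and has no repetitions, so (d) does not apply. Each $t_0(\bar x)$ with $\bar x\in C$ must therefore be derived from its own fact, by (a) or by the rule (c) with its own index $j$. This forces every lock of these facts to be unchanged.

*The $p_2$-facts are unchanged.* A changed one must be $p_2(a,a,a)$, with $t_2(a)\in K$. Rule (a) no longer derives $t_2(a)$. Neither does rule (b), because the $p_0$-facts are unchanged and $K$ is a kernel. This is a contradiction.

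By (O2), $F$ is rigid.

(2) Suppose that $F$ is a rigid solution. Call a fact of $F$ *usable* if each of its locks holds two occurrences of one constant. Only usable facts take part in derivations.

Consider one lock of a usable fact $f$, and replace its contents with a new constant. The only derivation that can be lost is the one from $f$ by rule (a), or by the rule (c) for that lock. By rigidity, that derivation exists, its head belongs to $S$, and its head has no other derivation.

Suppose that $f=p_\tau(\bar y,\dots)$ is usable. Applying this observation to each lock shows that all tuples carried by $f$ belong to $R$. It also shows that $\bar y$ has no repetitions, since otherwise (d) would give another derivation. So $\tau$ occurs in $R$, contrary to legality.

Consequently, the usable facts are the tokens of the members of some set $K\subseteq S$, and no member of $K$ has a derivation by a rule (b). Hence no arc joins two members of $K$. Every other member of $S$ must be derived by a rule (b), and so has an arc into $K$.

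Thus $K$ is a kernel of the subgraph induced by $S$. That subgraph is a directed cycle of odd length $3|R|$. Membership in a kernel alternates along a directed cycle, so we have a contradiction. □

**Theorem 2.** *From a two-counter machine $M$ one can compute a conjunctive view $P_M$ such that: (1) if $M$ does not halt, $P_M$ is updatable; (2) if $M$ halts, over the empty database some insertion request has a weak repair but no constrained repair. Thus, updatability and insertability of conjunctive views are undecidable, and insertability is $\Pi^0_1$-complete for conjunctive views and for union views.*

*Proof.* We bring $Q_0$ into the form required by Proposition 3.

First we remove repeated variables from the heads. For each base predicate $p$, let $p^+$ have one more argument. Replace each rule $t_i(T_1,\dots,T_n)\leftarrow p(\bar Y)$ of $Q_0$ with

$$t_i(X'_1,\dots,X'_n)\leftarrow p^+(\bar Y,N),\ p^+(\bar Y^1,N),\dots,p^+(\bar Y^n,N).$$

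Here $N,X'_1,\dots,X'_n$ are new variables, and $\bar Y^j$ results from $\bar Y$ by replacing $T_j$ with $X'_j$. Call the resulting program $Q_1$.

For a set $F$ of facts, let $F^+=\{p^+(\bar y,\bot)\mid p(\bar y)\in F\}$. If a $Q_1$-derivation uses a fact of $F^+$, then $N$ is assigned a placeholder, and all body atoms are matched to that fact. This equates $X'_j$ with $T_j$ whenever $T_j$ occurs in $\bar Y$. Every other $T_j$ occurs only once in the original rule and imposes no condition. Hence, for every definite set $V$,

$$V\cup F^+\vdash_{Q_1}s\quad\text{if and only if}\quad V\vdash_{Q_1}s\ \text{ or }\ F\vdash_{Q_0}s.\tag{$*$}$$

Let $Q$ be the union program obtained by unfolding, with respect to $Q_1$, the rule

$$t(\bar X)\leftarrow t_0(\bar X),\ t_1(X_1),\ t_2(X_1).$$

Then $Q$ derives $t(\bar x)$ exactly when $Q_1$ derives its three *components* $t_0(\bar x)$, $t_1(x_1)$ and $t_2(x_1)$. Let $P_M$ be the conjunctive view that Proposition 3 constructs from $Q$.

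(1) Consider a pair $(V,S)$ for $Q$. Let $S'$ consist of the components of facts in $S$ that $Q_1$ does not derive from $V$. By Lemma 6, $(\emptyset,S')$ has a local rigid solution $F$ under $Q_0$.

The variants of $F^+$ are exactly the sets $(F')^+$, where $F'$ is a variant of $F$. By $(*)$, $F^+$ is a local rigid solution for $(V,S)$ under $Q$. By Proposition 3, $P_M$ is updatable.

(2) Let $R$ be the cycle from Lemma 5 and let $S=\{t(\bar x)\mid\bar x\in R\}$. Suppose that $H$ is an inclusion-minimal rigid solution for $(\emptyset,S)$ under $Q$.

If a constant occurred in the last position of a fact of $H$, we could replace all its occurrences in last positions with a new constant. Every derivation would survive, because last positions hold only the variables $N$, and these occur nowhere else. So $H=F^+$ for some $F$.

By $(*)$, $F$ is a rigid solution under $Q_0$ for the components of $S$, contrary to Lemma 6. By Proposition 3, $S$ has no constrained repair under $P_M$ over the empty database. It is admissible, so it has a weak repair.

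Updatable views are insertable. Thus (1) and (2) reduce non-halting to each of the two properties. Finally, a union view is insertable if and only if it is $k$-insertable for every $k$. By Theorem 1, this is a $\Pi^0_1$ condition. □

**Corollary 1.** *There is no computable function $f$ such that every conjunctive view $P$ that is $f(P)$-insertable is insertable.*

*Proof.* With such a function, Theorem 1 would give a decision procedure for insertability of conjunctive views, contrary to Theorem 2. □
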